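# The cost of closing a random walk without bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study procedures that turn a random $n$-step walk in $\mathbb R^d$ into a closed polygon with the same edgelengths, assuming that these lengths lie in a compact interval of $(0,\infty)$ and have a limiting distribution. We find the exact limit, as $n\to\infty$, of the least mean square displacement of a procedure whose output has the standard distribution on closed polygons. Unless the walk is asymptotically equilateral, this exceeds the limiting mean square distance to the nearest closed polygon, and the ratio can be arbitrarily large. Under the same assumption we settle, in total variation, a conjecture of Cantarella, Chapman, Reiter and Shonkwiler: their geometric median closure converges to the standard distribution if and only if the walk is asymptotically equilateral. For equilateral walks its error is of exact order $1/n$ when $d\ge3$ and $1/n^2$ when $d=2$, and we compute the constants.

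## 1. Introduction

Open and closed random walks with fixed edgelengths are basic models of linear and ring polymers. The edges of an open walk are independent, so it is useful to know when a closed walk can be treated as a slightly perturbed open one.

Cantarella, Chapman, Reiter and Shonkwiler [2] close a walk by recentering its edge directions at their geometric median. For equilateral walks they prove that this gives the nearest closed polygon, at a distance bounded in probability. They conjecture [2, Section 6], with no restriction on edgelengths, that the resulting distribution converges to the standard one. Cantarella and Schumacher [3] later found exact reweighting factors for a related closure based on the conformal barycenter. Berglund [1] compared short arcs of open and closed polygons in total variation, in a model with variable edgelengths. Here we ask how well *any* closure can combine small displacement with the correct distribution of the whole polygon.

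Fix $d\geq 2$ and put $\theta=d/(d-1)$. The edgelengths $w=(w_1,\dots,w_n)$ may depend on $n$. **We assume throughout** that they lie in a fixed interval $[1/K,K]$ and that their empirical distribution converges to the law of a random variable $W$. The walk is *asymptotically equilateral* if $W$ is constant. Let
$$\mathrm{Arm}=(S^{d-1})^n,\qquad S(x)=\sum w_ix_i,\qquad \mathrm{Pol}=\{S=0\},\qquad d_{\rm ch}(x,y)^2=\sum w_i^2|x_i-y_i|^2 .$$
Write $\sigma$ for the uniform measure on Arm. As in [2], the *standard measure* $\nu$ is normalized Riemannian volume on Pol, in the metric induced by $d_{\rm ch}$.

A *closure* is a random pair $(x,y)$ with $x\sim\sigma$ and $y\in \mathrm{Pol}$, so randomized procedures are allowed. Its *cost* is $\mathbb E\,d_{\rm ch}(x,y)^2$. Its *bias* is the total variation distance $\sup_F|\mathbb P(y\in F)-\nu(F)|$. The least cost at bias zero is the squared Wasserstein distance $\mathcal W(\sigma,\nu)^2$.

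Our first main result, Theorem 5, shows that the bias of the geometric median closure tends to $\tau\big(\mathbb EW^2/(\mathbb EW)^2\big)$, where $\tau(\kappa)$ is the total variation distance between $\mathcal N(0,I_d)$ and $\mathcal N(0,\kappa I_d)$. So the conjecture holds in total variation exactly when $W$ is constant.

Our second main result, Theorem 9, is a sharp lower bound for all closures. The least cost tends to $\theta\,\mathbb EW^2$, but the least cost compatible with vanishing bias tends to $\theta\,\mathcal C(W)$, where
$$\mathcal C(W)=\frac2\pi\int_0^\infty\log\frac{\mathbb EW^2}{\mathbb E\big[W^2t^2/(W^4+t^2)\big]}\,dt-\frac{\mathbb EW^4}{\mathbb EW^2}.$$
This is larger than $\mathbb EW^2$ unless $W$ is constant. For a walk in $\mathbb R^3$ with half its edges of length 1 and half of length 2, the limits are as follows.

| Closure | Cost | Bias |
|---|---|---|
| nearest closed polygon | $15/4$ | $\approx0.204$ |
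| best unbiased closure | $39/10$ | $0$ |
| geometric median closure | $25/6$ | $\approx0.049$ |

For equilateral walks with $d\geq3$ the conflict persists at a finer scale (Theorems 11 and 12). With unit edges in $\mathbb R^3$, the geometric median closure has bias asymptotic to $0.0686\ldots/n$, and the least extra cost of removing it is asymptotic to $27/(10240\,n^2)$.

The arguments begin with an exact density for a family of median closures, to which we apply Laplace's method. The lower bound comes from summing edges of similar length, which reduces every closure to a Gaussian transport problem. To attain it, we realize the Gaussian optimizer by a volume-preserving flow on Arm followed by a suitable median closure.

## 2. A family of median closures

Constants may depend on $d$ and $K$, and $n$ is always large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Since $d_{\rm ch}^2=O(n)$, events of negligible probability affect none of our estimates. The notation $\tilde O$ hides powers of $\log n$.

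We write $\|\cdot\|$ for the Euclidean norm on $(\mathbb R^d)^n$ and $\langle\cdot\rangle$ for an average over the edges. Put $\Pi_z=I-zz^T$ and $A(y)=\langle\Pi_{y_i}\rangle$. The mean of $\Pi_z$ on the sphere is $I/\theta$.

Let $\gamma$ be $\sigma$ conditioned on $S=0$. The normal Jacobian of $S$ is $\sqrt{\det nA}$, so the coarea formula gives
$$d\nu\ \propto\ \sqrt{\det A}\;d\gamma. \tag{1}$$
We need a conditional limit theorem, which follows from the classical Fourier method (compare [5]).

**Lemma 1.** *Let $g_i:S^{d-1}\to\mathbb R^k$ be continuous, of mean zero, and bounded uniformly in $i$ and $n$. Put $T=n^{-1/2}\sum g_i(y_i)$.*

*(a) Under each of $\sigma,\gamma,\nu$, we have $\mathbb P(|T|>t)\le Ce^{-ct^2}$.*

*(b) Suppose the $\sigma$-covariance of $(T,S/\sqrt n)$ converges to that of a centered Gaussian $(T_\infty,S_\infty)$. Then under $\gamma$ and $\nu$, $T$ converges in law, with all moments, to $T_\infty$ conditioned on $S_\infty=0$.*

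*Proof.* The characteristic function $\varphi$ of the uniform law on the sphere satisfies $|\varphi(\xi)|\le e^{-c|\xi|^2}$ near 0. Outside any neighborhood of 0 its modulus is bounded away from 1, and it is $O(|\xi|^{-(d-1)/2})$. In particular, a product of five such factors is integrable.

By Fourier inversion, the sum of the edges in a set $J$ with $|J|\geq5$ has a continuous density $q_J$. Moreover $q_J\le Cn^{-d/2}$ if $|J|\ge n/3$, and the density $q$ of $S$ has $q(0)\ge cn^{-d/2}$. Under $\gamma$, the edges outside $J$ have density $q_J(-\sum_{i\notin J}w_iy_i)/q(0)$ with respect to product measure.

Each half of the polygon therefore has bounded density, and Hoeffding's inequality gives (a) for $\sigma$ and $\gamma$. Now $\det A\le1$, and $\det A\to\theta^{-d}$ in $\gamma$-probability. By (1), $d\nu/d\gamma$ is bounded and tends to 1 in probability. It remains only to prove convergence in law under $\gamma$.

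Set five of the $g_i$ to zero, which changes $T$ by $o(1)$. The marginal density above then gives
$$\mathbb E_\gamma e^{it\cdot T}=\frac{\int\mathbb E_\sigma e^{i(t\cdot T+\xi\cdot S/\sqrt n)}\,d\xi}{\int\mathbb E_\sigma e^{i\xi\cdot S/\sqrt n}\,d\xi}.$$
Both integrands factor over the edges. Fix $t$ and a small $\delta>0$. For $|\xi|\le\delta\sqrt n$, second-order expansion of the factors bounds the integrands by $Ce^{-c|\xi|^2}$. For $|\xi|>\delta\sqrt n$, every factor has modulus at most $|\varphi(w_i\xi/\sqrt n)|+O(n^{-1/2})\le1-c$, and the five special factors have a product of $L^1$ norm $O(n^{d/2})$. The central limit theorem and dominated convergence finish the proof. ∎

We now let the edges move at different speeds.

**Definition 2.** Given speeds $a_i\in[1/K,K]$, let $\mu$ minimize $\Phi(\mu)=\sum w_i|x_i/a_i-\mu|$. Set
$$r_i=|x_i-a_i\mu|,\qquad G_a(x)_i=(x_i-a_i\mu)/r_i .$$
If $\mu$ is not unique or some $r_i$ vanishes, let $G_a(x)$ be a fixed closed polygon.

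The equation $\nabla\Phi(\mu)=0$ says that $G_a(x)$ is closed. The map $G_1$, with all speeds 1, is the geometric median closure of [2].

The map $G_{1/w}$ gives the nearest closed polygon, by the argument of [2, Section 2]. Indeed, outside the exceptional case, let $y=G_{1/w}(x)$ and $z\in\mathrm{Pol}$. Substituting $x_i=\mu/w_i+r_iy_i$ gives
$$d_{\rm ch}(x,z)^2-d_{\rm ch}(x,y)^2=2\sum w_i^2\,x_i\cdot(y_i-z_i)=\sum w_i^2r_i|y_i-z_i|^2. \tag{2}$$

An $n\times n$ matrix $N$ acts on $(\mathbb R^d)^n$ by $(Nx)_i=\sum_jN_{ij}x_j$. Call a sequence of matrices *flat* if its entries are uniformly $O(1/n)$, and define
$$V_N(x)_i=\theta\,\Pi_{x_i}(Nx)_i .$$
For flat $N$, independence and $\Pi_{x_i}x_i=0$ give
$$\mathbb E_\sigma\sum_i w_i^2|V_N(x)_i|^2=\theta\sum_{i\ne j}w_i^2N_{ij}^2=\theta\sum_{i,j}w_i^2N_{ij}^2+O(1/n). \tag{3}$$

Let $U$ be the open ball of radius $n^{-1/2}\log n$ about $0\in\mathbb R^d$. Call $y\in\mathrm{Arm}$ *typical* if
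$$\big|\langle b_i(g(y_i)-\bar g)\rangle\big|\le n^{-1/2}\log^2n$$
for each monomial $g$ of degree at most 6, with spherical mean $\bar g$, and each of the choices $b_i=1$, $a_i^2$, $a_iw_i$. By Lemma 1, the atypical set is negligible under $\sigma$, $\gamma$ and $\nu$.

**Lemma 3.** *The event $\mathcal E=\{\mu\in U,\ G_a(x)\text{ is typical}\}$ has negligible complement, and $\sqrt n\,\mu$ is tight. With $R_a=aw^T/(a\cdot w)$,*
$$\mathbb E\,\|G_a(x)-x+V_{R_a}(x)\|^2\to0 .$$

*Proof.* Outside a negligible event, $x$ is typical with half the stated tolerance and $|S|\le\sqrt n(\log n)^{2/3}$. Then on $\overline U$,
$$-\nabla\Phi(p)=S-\sum w_ia_i\Pi_{x_i}p+O(n|p|^2)=S-\theta^{-1}(a\cdot w)\,p+\tilde O(1).$$
The gradient of the convex function $\Phi$ thus points outward on $\partial U$. Hence $\mu\in U$ and $\mu=\theta S/(a\cdot w)+\tilde O(1/n)$. The minimizer is unique because the Hessian there is positive definite.

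Finally, $G_a(x)_i=x_i-a_i\Pi_{x_i}\mu+O(|\mu|^2)$, which gives the expansion. Each direction moves by $O(n^{-1/2}\log n)$, so $G_a(x)$ is typical. ∎

By (3) and Lemma 3,
$$\operatorname{cost}(G_{1/w})\to\theta\,\mathbb EW^2,\qquad \operatorname{cost}(G_1)\to\theta\,(\mathbb EW^2)^2/(\mathbb EW)^2. \tag{4}$$

## 3. Asymptotics of the pushforward measure

Let $\eta$ be the image under $G_a$ of $\sigma$ restricted to $\mathcal E$. It differs negligibly from the law of $G_a(x)$. To find its density, we parametrize an open walk by its closure and its center, as Cantarella and Schumacher [3] do for the conformal barycenter.

For $|p|<1$, the ray from $p$ in the direction $z\in S^{d-1}$ meets the sphere at $p+rz$, where
$$r=s-p\cdot z,\qquad s=\sqrt{1-|p|^2+(p\cdot z)^2}.$$
Here $s$ is the cosine of the angle between the ray and the normal. So $z\mapsto p+rz$ has Jacobian $\mathcal J(z,p)=r^{d-1}/s$, and
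$$\log\mathcal J(z,p)=-(d-1)\,p\cdot z-\tfrac12\big((d-2)|p|^2+(p\cdot z)^2\big)+O(|p|^3). \tag{5}$$

**Proposition 4.** *On typical closed polygons, $d\eta/d\gamma$ is a constant multiple of*
$$\mathcal I(y)=\int_U\det\Big\langle\frac{w_ia_i}{r_i}\,\Pi_{y_i}\Big\rangle\prod_i\mathcal J(y_i,a_i\mu)\,d\mu,\qquad r_i=r(y_i,a_i\mu).$$

*Proof.* On $\mathrm{Arm}\times U$, put $x_i=a_i\mu+r_iy_i$ and consider
$$(y,\mu)\longmapsto(x,\mu)\longmapsto(x,-\nabla\Phi(\mu))=(x,S(y)).$$
The two Jacobians are $\prod\mathcal J(y_i,a_i\mu)$ and $\det\sum w_ia_i\Pi_{y_i}/r_i$.

For typical closed $y$, the point $\mu$ is a critical point of $\Phi$ with positive definite Hessian, so it is the unique minimizer. The composite therefore restricts to a bijection from $\{\text{typical closed }y\}\times U$ onto $\mathcal E\times\{0\}$, up to null sets.

The Jacobian of this restriction is the full Jacobian divided by the normal Jacobian $\sqrt{\det nA(y)}$ of $S$. Integrate over $\mu$ and use (1). ∎

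**Theorem 5.** *If $|a|^2|w|^2/(a\cdot w)^2\to\kappa$, the bias of $G_a$ tends to $\tau(\kappa)$. In particular,*
$$\operatorname{bias}(G_1)\to\tau\!\left(\frac{\mathbb EW^2}{(\mathbb EW)^2}\right),\qquad \operatorname{bias}(G_{1/w})\to\tau\big(\mathbb EW^2\,\mathbb EW^{-2}\big),\qquad\operatorname{bias}(G_w)\to0 .$$
*For $a=w$, we have $d\eta/d\nu\to1$ uniformly on typical closed polygons.*

*Proof.* Put $Z(y)=\sqrt d\,\sum a_iy_i/|a|$ and $v=(d-1)|a|\mu/\sqrt d$. For typical $y$ and $\mu\in U$, (5) gives
$$\sum\log\mathcal J(y_i,a_i\mu)=-v\cdot Z-\tfrac12|v|^2+\tilde O(n^{-1/2}).$$
The determinants in (1) and Proposition 4 are constant up to factors $1+o(1)$, and $v$ ranges over a ball whose radius tends to infinity. So there are constants $C_n$ such that, for each fixed $L$,
$$\frac{d\eta}{d\nu}=(1+o(1))\,C_n\,e^{|Z|^2/2} \tag{6}$$
uniformly on typical closed polygons with $|Z|\le L$.

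By Lemma 1, under $\nu$ the vector $Z$ converges in law to $Z_\infty=\sqrt{1-1/\kappa}\,\xi$, with $\xi$ standard normal. It is tight under $\eta$ because $Z(G_a(x))=Z(x)+O(\sqrt n|\mu|)$. Integrating (6), and letting first $n$ and then $L$ grow, gives $C_n\to1/\mathbb Ee^{|Z_\infty|^2/2}=\kappa^{-d/2}$.

The same truncation shows that the bias tends to
$$\tfrac12\,\mathbb E\,\big|\kappa^{-d/2}e^{(1-1/\kappa)|\xi|^2/2}-1\big|=\tau(\kappa).$$
If $a=w$, then $Z$ vanishes on Pol, and (6) gives the last claim. ∎

**Remarks.** The failure of the conjecture can be seen in one chord. Take $n/2$ edges of length 1 followed by $n/2$ edges of length 2. On Pol, the chord spanning the short edges is a fixed multiple of $Z$. By (6), its rescaled Gaussian limit under $G_1$ has $10/9$ times the correct variance. Theorem 5 also repairs the conjecture: one should move each direction at a speed proportional to its edgelength.

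## 4. The cost of an unbiased closure

### 4.1. A Gaussian model

Suppose for now that $W^2$ takes finitely many values $\lambda_j$, possibly repeated, with probabilities $p_j>0$. Let $X=(X_j)$ have independent components $X_j\sim\mathcal N(0,\lambda_jI_d/d)$, and let $H$ be the subspace $\sum\sqrt{p_j}X_j=0$. Write $X^H$ for the orthogonal projection of $X$ onto $H$, and let $X'$ have the law of $X$ conditioned to lie in $H$. Put
$$\Lambda=\operatorname{diag}(\lambda_j),\quad u_j=\sqrt{p_j\lambda_j/\mathbb EW^2},\quad R=uu^T,\quad Q=\big(\Lambda(I-R)\Lambda\big)^{1/2},\quad\kappa'=\mathbb EW^2\,\mathbb EW^{-2}.$$

**Lemma 6.**

*(a) The minimum of $\mathbb E|X-X'|^2$ over couplings is $2\operatorname{tr}(\Lambda-Q)-u^T\Lambda u=\mathcal C(W)$.*

*(b) $|(\Lambda-Q)_{jk}|\le C\sqrt{p_jp_k}$.*

*(c) The laws of $X^H$ and $X'$ are at total variation distance at least $\tau(\kappa')$, and*
$$\mathcal C(W)-\mathbb EW^2\ge(\sqrt{\kappa'}-1)^2\,(1-1/\kappa')\,\mathbb EW^{-2}/\mathbb EW^{-4}. \tag{7}$$

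*Proof.* Centered Gaussians with covariances $\Sigma,\Sigma'$ are at squared Wasserstein distance $\operatorname{tr}\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big)$ [4]. In each of the $d$ coordinates, our covariances are $\Lambda/d$ and $\Lambda^{1/2}(I-R)\Lambda^{1/2}/d$. This gives the first expression in (a).

Put $\psi(t)=\sum u_j^2/(\lambda_j^2+t^2)$. Since $Q^2$ is a rank-one perturbation of $\Lambda^2$,
$$\frac{\det(Q^2+t^2)}{\det(\Lambda^2+t^2)}=t^2\psi(t),\qquad t^2\big[(Q^2+t^2)^{-1}-(\Lambda^2+t^2)^{-1}\big]_{jk}=\frac{\lambda_ju_j\,\lambda_ku_k}{\psi(t)(\lambda_j^2+t^2)(\lambda_k^2+t^2)}.$$
Using $\int_0^\infty\log(1+\lambda^2/t^2)\,dt=\pi\lambda$, the first identity gives $\pi\operatorname{tr}(\Lambda-Q)=-\int_0^\infty\log(t^2\psi(t))\,dt$, which proves (a). In the second identity, the left side integrates to $\frac\pi2(\Lambda-Q)_{jk}$ and the right side is at most $Cu_ju_k/(1+t^2)$. This proves (b).

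For (c), let $\ell(X)=\sum\sqrt{p_j}X_j/\lambda_j$. Both $\ell(X')$ and $\ell(X^H)$ are centered isotropic Gaussians in $\mathbb R^d$, with
$$\mathbb E|\ell(X')|^2=(1-1/\kappa')\,\mathbb EW^{-2},\qquad\mathbb E|\ell(X^H)|^2=(\kappa'-1)\,\mathbb EW^{-2}.$$
The second is $\kappa'$ times the first, which gives the total variation bound.

In any coupling, Pythagoras gives $\mathbb E|X-X'|^2=\mathbb EW^2+\mathbb E|X^H-X'|^2$. Since $\ell$ has squared operator norm $\mathbb EW^{-4}$, the triangle inequality in $L^2$ gives (7). ∎

The integrand defining $\mathcal C$ lies between $0$ and $\log(1+K^4/t^2)$. Hence $\mathcal C$ is continuous under convergence in law on $[1/K,K]$, and (7) holds for general $W$. In particular, $\mathcal C(W)>\mathbb EW^2$ whenever $W$ is not constant.

### 4.2. A lower bound for every closure

We return to general $W$, still writing $\kappa'=\mathbb EW^2\,\mathbb EW^{-2}$. The factor $\theta$ appears because edges can only move along their spheres.

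**Proposition 7.** *Consider any sequence of closures.*

*(a) If the bias tends to 0, then $\liminf\operatorname{cost}\ge\theta\,\mathcal C(W)$.*

*(b) If $\limsup\operatorname{cost}\le\theta\,\mathbb EW^2$, then $\liminf\operatorname{bias}\ge\tau(\kappa')$.*

*Proof.* Pass to a subsequence realizing the lower limit. We may assume that the cost converges to a finite number $c_*$.

Partition $[1/K,K]$ into finitely many intervals of positive $W$-probabilities $p_j$, with no atom at a dividing point. Let $\lambda_j$ be the conditional mean of $W^2$ on the $j$th interval. Let $\Gamma_j$ be the set of edges whose lengths lie in that interval, and put
$$n_j=|\Gamma_j|,\qquad X^n_j=n_j^{-1/2}\sum_{i\in\Gamma_j}w_ix_i,\qquad Y^n_j=n_j^{-1/2}\sum_{i\in\Gamma_j}w_iy_i.$$

The vector $\delta_i=w_i(y_i-x_i)$ has component $-|\delta_i|^2/(2w_i)$ along $x_i$. Put $D_j^2=\sum_{\Gamma_j}|\delta_i|^2$. Applying Cauchy–Schwarz to the tangential components gives
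$$|X^n_j-Y^n_j|\le\Big\|\frac1{n_j}\sum_{\Gamma_j}\Pi_{x_i}\Big\|_{\rm op}^{1/2}D_j+\frac{K D_j^2}{2\sqrt{n_j}} .$$
The operator norm tends to $1/\theta$ in probability, and the $D_j$ are tight. Thus $\theta|X^n-Y^n|^2\le d_{\rm ch}(x,y)^2+o_{\mathbb P}(1)$.

Along a further subsequence, $(X^n,Y^n)$ converges in law to a pair $(X,Y)$, where $X$ is the Gaussian of Section 4.1 and $Y\in H$. By Fatou's lemma,
$$\theta\,\mathbb E|X-Y|^2\le c_* .$$
If $y$ had law $\nu$, then $Y^n$ would converge in law to $X'$, by Lemma 1.

In case (a), $Y$ therefore has the law of $X'$, and Lemma 6(a) applies. In case (b), $\mathbb E|X-Y|^2\le\mathbb EW^2=\mathbb E|X-X^H|^2$, which forces $Y=X^H$. Total variation does not increase under maps and is weakly lower semicontinuous, so Lemma 6(c) applies.

This proves both bounds with $W$ replaced by its discretization. Refine the partition so that the discretization converges in law to $W$. ∎

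### 4.3. A volume-preserving flow

The optimal Gaussian coupling will turn out to be a rotation followed by a projection. The closure $G_w$ supplies the projection. The next lemma supplies the rotation.

**Lemma 8.** *Let $M,N,B$ be flat, with $B$ antisymmetric, and let $x\sim\sigma$.*

*(a) For fixed $L$, the map $V_M$ is $O(1)$-Lipschitz for $\|\cdot\|$ on $\{z\in(\mathbb R^d)^n:\max|z_i|\le L\}$.*

*(b) $\mathbb E\|V_M(x+V_N(x))-V_{M(I+N)}(x)\|^2=O(1/n)$.*

*(c) The time-one flow $\phi$ of $V_B$ on Arm preserves $\sigma$, and $\mathbb E\|\phi(x)-x-V_{e^B-I}(x)\|^2=O(1/n)$.*

*Proof.* Part (a) holds because $\|M\|_{\rm op}$ and $\max_i|(Mz)_i|$ are bounded.

For (b), put $z=x+V_N(x)$, whose components are bounded. The $i$th component of the difference is
$$\theta(\Pi_{z_i}-\Pi_{x_i})\big(M(I+N)x\big)_i+\theta\,\Pi_{z_i}\sum_{j,k}M_{ij}N_{jk}(\theta\Pi_{x_j}-I)x_k .$$
Every flat $N$ satisfies $\mathbb E|(Nx)_i|^4=O(n^{-2})$, so the first term has mean square $O(n^{-2})$. In the double sum, the terms with $j=k$ total $O(1/n)$. Each other term is $O(n^{-2})$ and has mean zero in $x_j$ and in $x_k$ separately, so terms from different unordered pairs are orthogonal. The double sum thus also has mean square $O(n^{-2})$. Sum over $i$.

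For (c), the field $z\mapsto\Pi_zv$ on the sphere has divergence $-(d-1)\,z\cdot v$. As $B_{ii}=0$,
$$\operatorname{div}V_B=-d\sum_{i,j}B_{ij}\,x_i\cdot x_j=0 .$$
The matrices $e^{tB}-I$ are uniformly flat for $t\in[0,1]$. The curve $z(t)=x+V_{e^{tB}-I}(x)$ has derivative $V_{Be^{tB}}(x)$, so (b) gives $\mathbb E\|\dot z-V_B(z)\|^2=O(1/n)$. Now use (a) and Gronwall's inequality. ∎

### 4.4. Attaining the bound

We use Talagrand's inequality on Arm: for every probability density $h$,
$$\mathcal W(\sigma,h\sigma)^2\le C\int h\log h\,d\sigma , \tag{8}$$
with $C$ independent of $n$. It holds because the logarithmic Sobolev inequality on the sphere tensorizes, and implies (8) by [6, Theorem 1].

**Theorem 9.** *We have $\mathcal W(\sigma,\nu)^2\to\theta\,\mathcal C(W)$, and no sequence of closures with vanishing bias has a smaller limiting cost. Among sequences of closures with the least possible limiting cost $\theta\,\mathbb EW^2$, the least limiting bias is $\tau(\mathbb EW^2\,\mathbb EW^{-2})$.*

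*Proof.* The second statement follows from (2), (4), Theorem 5 and Proposition 7(b). By Proposition 7(a), it remains to construct closures with bias zero and cost tending to $\theta\,\mathcal C(W)$.

*The rotation.* Apply Section 4.1 with $p_i=1/n$ and $\lambda_i=w_i^2$, so that $u=w/|w|$ and $R=R_w$. Let $P=\Lambda^{-1}Q$. By Lemma 6(b), $P-I$ is flat. Also $PP^T=I-R$, and the kernel of $P$ is spanned by the unit vector $u'$ proportional to $(1/w_i)$. Hence
$$\Omega=P\pm uu'^{\,T}$$
is orthogonal, $\Omega-I$ is flat, and $(I-R)\Omega=P$. Choose the sign that makes $\det\Omega=1$.

Write $\Omega=e^B$, with $B$ antisymmetric and rotation angles $\alpha\in[-\pi,\pi]$. The function $(i\alpha-e^{i\alpha}+1)/(e^{i\alpha}-1)^2$ is bounded on this interval. The real normal form of $\Omega$ therefore gives
$$B=(\Omega-I)+(\Omega-I)D(\Omega-I),\qquad\|D\|_{\rm op}=O(1).$$
The rows and columns of $\Omega-I$ have norm $O(n^{-1/2})$, so $B$ is flat.

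*The closure.* Take $a=w$ and $f=d\eta/d\nu$. Let $h$ be the probability density on Arm that is proportional to $1/(f\circ G_w)$ on $\mathcal E$ and zero elsewhere. Then $G_w$ sends $h\sigma$ to $\nu$ conditioned on being typical. By Theorem 5, $h\le1+o(1)$, so $\mathcal W(\sigma,h\sigma)\to0$ by (8).

Given $x\sim\sigma$, we have $\phi(x)\sim\sigma$ by Lemma 8(c). We may therefore choose $x'\sim h\sigma$ with $\mathbb E\|x'-\phi(x)\|^2\to0$. Let $y=G_w(x')$, modified on a negligible event so that its law is exactly $\nu$.

*The cost.* Since $h\le2$, the expansion in Lemma 3 applies to $x'$. By Lemma 8, up to errors that tend to zero in mean square,
$$y\approx x'-V_R(x')\approx x+V_{\Omega-I}(x)-V_{R\Omega}(x)=x+V_{P-I}(x).$$
By (3), the cost differs by $o(1)$ from
$$\theta\operatorname{tr}\big(\Lambda(P-I)(P-I)^T\big)=\theta\big(2\operatorname{tr}(\Lambda-Q)-u^T\Lambda u\big).$$
This tends to $\theta\,\mathcal C(W)$ by Lemma 6(a) and the continuity of $\mathcal C$. ∎

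## 5. Equilateral polygons

Now let $w_i=a_i=1$, and write $G=G_1$ and $f=d\eta/d\nu$. The obstructions of Section 4 vanish, so we need a finer expansion.

**Proposition 10.** *There are constants $c_n$ such that, uniformly on typical closed polygons,*
$$\mathcal I(y)=c_n\,\frac{\det A}{\sqrt{\det((d-1)I-A)}}\left(1+\frac{F_1}{n}+\frac{F_2}{n^2}+\tilde O(n^{-5/2})\right).$$
*Here $F_1,F_2$ are functions, independent of $n$, of the moments $\langle g(y_i)\rangle$ of degree at most 6, and are smooth near the spherical moments.*

*Proof.* Put $\mu=v/\sqrt n$, so that $|v|<\log n$. Since $y$ is closed, the linear terms of (5) cancel, and
$$\sum\log\mathcal J(y_i,\mu)=-\tfrac12v^T\big((d-1)I-A\big)v+\sum_{k=3}^6n^{1-k/2}P_k(v)+\tilde O(n^{-5/2}).$$
Here $P_k$ is homogeneous of degree $k$, with coefficients linear in the moments. Expand the exponential of the $P_k$ terms and the determinant in Proposition 4, both through order $n^{-2}$. Terms with an odd power of $n^{-1/2}$ are odd in $v$ and integrate to zero.

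The matrix $(d-1)I-A$ is close to $\frac{(d-1)^2}{d}I$, so extending the remaining Gaussian integrals to $\mathbb R^d$ causes a negligible error. Evaluating them gives the formula. ∎

Define
$$\Xi=\langle y_iy_i^T\rangle-\frac Id,\qquad\chi=\frac{nd(d+2)}2\operatorname{tr}\Xi^2,\qquad m=\frac{(d-1)(d+2)}2,\qquad\beta=\frac{d^2(d-2)}{2(d+2)(d-1)^4}.$$

**Theorem 11.** *For equilateral walks with $d\geq 3$,*
$$n\cdot\operatorname{bias}(G)\to\frac{2\beta}{\Gamma(m/2)}\Big(\frac m{2e}\Big)^{m/2}>0 .$$
*For $d=2$,*
$$n^2\cdot\operatorname{bias}(G)\to\tfrac{27}8e^{-14/9}-\tfrac{25}{24}e^{-14/5}\approx0.649 .$$

*Proof.* For traceless symmetric $M$ and uniform $z\in S^{d-1}$,
$$\mathbb E(z\cdot Mz)^2=\frac{2\operatorname{tr}M^2}{d(d+2)}. \tag{9}$$
Also $\Xi$ and $S$ are uncorrelated under $\sigma$. By Lemma 1, under $\nu$ the variable $\chi$ converges with all moments to a chi-square variable $\chi^2_m$.

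We have $A=\theta^{-1}I-\Xi$ and $\operatorname{tr}\Xi=0$. So on typical polygons, (1) and Proposition 10 give
$$\log f=\text{const}-\frac14\Big(\theta^2-\frac{d^2}{(d-1)^4}\Big)\operatorname{tr}\Xi^2+\tilde O(n^{-3/2}).$$
The typical set has mass negligibly different from 1 under both measures. This fixes the constant:
$$f=1-\frac\beta n\,(\chi-\mathbb E_\nu\chi)+\tilde O(n^{-3/2}). \tag{10}$$
Hence $n\cdot\operatorname{bias}(G)\to\frac\beta2\,\mathbb E|\chi_m^2-m|$, which is the stated number.

When $d=2$ we have $\operatorname{tr}A=1$, so $\det(I-A)=\det A$ and the determinants in $f$ cancel exactly. Regard the $y_i$ as complex numbers and put $\zeta_k=\langle y_i^k\rangle$. We show in the Appendix that
$$F_1=1-\tfrac32|\zeta_2|^2-\tfrac56|\zeta_3|^2+\tilde O(n^{-3/2}), \tag{11}$$
while $F_2$ is constant up to $\tilde O(n^{-1/2})$.

By Lemma 1, $n|\zeta_2|^2$ and $n|\zeta_3|^2$ converge with all moments to independent standard exponential variables $e_2,e_3$. Let $T=\frac32e_2+\frac56e_3$. Normalizing as before,
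$$n^2\cdot\operatorname{bias}(G)\to\tfrac12\mathbb E|T-\mathbb ET|=\int_{7/3}^\infty\mathbb P(T>t)\,dt=\int_{7/3}^\infty\Big(\tfrac94e^{-2t/3}-\tfrac54e^{-6t/5}\Big)dt .$$
This integral has the stated value. ∎

We can also determine what it costs to remove this bias.

**Theorem 12.** *For unit edgelengths and $d\geq2$,*
$$\mathcal W(\sigma,\nu)^2=\mathbb E\,d_{\rm ch}(x,\mathrm{Pol})^2+\Big(\frac{m\beta^2}{2d}+o(1)\Big)\frac1{n^2}.$$

*Proof.* Let $\delta=\mathcal W(G_*\sigma,\nu)$. On $\mathcal E$, every $r_i$ is $1+o(1)$. Each coupling of $G(x)$ with $\nu$ extends to a coupling of $x$ with $\nu$. By (2), the excess cost is therefore $(1+o(1))\delta^2$, up to a negligible error.

*Upper bound.* Let $x,x'\in\mathcal E$ have closures $y,y'$. Adding two instances of (2) gives
$$\sum(r_i+r_i')|y_i-y_i'|^2=2(x-x')\cdot(y-y'),$$
so $G$ is $(1+o(1))$-Lipschitz on $\mathcal E$.

Let $h$ be the probability density that equals 1 off $\mathcal E$ and is proportional to $1/(f\circ G)$ on $\mathcal E$. Then $G_*(h\sigma)$ differs negligibly from $\nu$. Up to a negligible error, $\delta\le(1+o(1))\,\mathcal W(\sigma,h\sigma)$.

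On $\mathcal E$ we have $x_i=y_i+\Pi_{y_i}\mu+\tilde O(1/n)$, and the moments of $y$ of degrees 1 and 3 are $\tilde O(n^{-1/2})$. Thus $\Xi(x)-\Xi(y)=\tilde O(1/n)$ and $\chi(x)-\chi(y)=\tilde O(n^{-1/2})$. Furthermore,
$$\chi(x)-m=\frac{d(d+2)}{2n}\sum_{i\ne j}\Big((x_i\cdot x_j)^2-\frac1d\Big).$$
Each summand is a spherical harmonic of degree 2 in both variables. So $\chi-m$ is an eigenfunction of $-\Delta$ on Arm with eigenvalue $4d$. Its mean is zero and its variance tends to $2m$.

By (10), $h\to1$ uniformly, and $h-1$ differs from $\beta(\chi-m)/n$ by a mean-zero function of $L^2(\sigma)$ norm $\tilde O(n^{-3/2})$. The Benamou–Brenier formula, applied to linear interpolation as in [7, (10) and Lemma 2], gives
$$\mathcal W(\sigma,h\sigma)^2\le\frac1{\inf h}\int(h-1)\,(-\Delta)^{-1}(h-1)\,d\sigma .$$
The spectral gap of Arm is $d-1$ for every $n$, so the right side is $\big(\frac{2m\beta^2}{4d}+o(1)\big)n^{-2}$.

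*Lower bound.* The gradient of $\chi$ on Arm has components $2d(d+2)\Pi_{y_i}\Xi y_i$. For any $y,y'\in\mathrm{Arm}$, we have $n\operatorname{tr}(\Xi(y')-\Xi(y))^2\le4\|y'-y\|^2$, and $y_i'-y_i$ has normal component $-|y_i'-y_i|^2/2$. Expanding the square in the definition of $\chi$ then gives
$$|\chi(y')-\chi(y)|\le\|\nabla\chi(y)\|\,\|y'-y\|+C\|y'-y\|^2 .$$
By (9), $\|\nabla\chi\|^2=(8d+o(1))\chi$ on typical polygons. By (10), the means of $\chi$ under $\nu$ and $G_*\sigma$ differ by $(2m\beta+o(1))/n$. Averaging over an optimal coupling with $y\sim\nu$ and using Cauchy–Schwarz,
$$\frac{2m\beta+o(1)}n\le\big(\sqrt{8dm}+o(1)\big)\delta+C\delta^2 .$$
We already know that $\delta=O(1/n)$, so $n^2\delta^2\ge m\beta^2/(2d)-o(1)$. ∎

## 6. Discussion

The cost of removing bias can exceed that of the geometric median closure by any factor. When $W$ takes two values, $Q$ has rank one, and Lemma 6 becomes
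$$\mathcal C(W)=2\Big(\lambda_1+\lambda_2-\sqrt{u_2^2\lambda_1^2+u_1^2\lambda_2^2}\Big)-u_1^2\lambda_1-u_2^2\lambda_2 .$$
For equally likely lengths 1 and 2 this is $13/5$, which gives the middle row of the table in the Introduction. If instead $W=L$ with probability $L^{-2}$ and $W=1$ otherwise, then $\mathcal C(W)\sim(\frac32-\sqrt2)L^2$ as $L\to\infty$. Both limits in (4) stay below $4\theta$.

For equilateral polygons in $\mathbb R^3$, the geometric median closure is very accurate. By Theorem 11, it changes the probability of any event, such as having a given knot type, by less than $0.069/n$ for large $n$.

The chordlength densities used in the experiments of [2] are those of the conditioned measure $\gamma$, which differs from $\nu$ by the factor in (1). Measured against $\gamma$, the first limit in Theorem 11 holds for every $d\ge2$, by the same proof, with $\beta$ increased by $d/\big(2(d+2)(d-1)^2\big)$. The constant in $\mathbb R^3$ becomes about $0.160$. In particular, the faster planar rate is special to $\nu$.

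Theorem 9 determines the two ends of the tradeoff between cost and bias. We have not determined the curve between them, or treated edgelengths whose ratios grow with $n$. In the plane, Theorem 12 says only that the excess cost is $o(n^{-2})$.

## Appendix: the planar coefficient

We prove (11). Put $\rho=|\mu|$ and $\alpha=\mu\cdot y_i$. For $d=2$,
$$\log\mathcal J=-\alpha\Big(1+\frac{\rho^2}2\Big)-\frac{\alpha^2}2+\frac{\alpha^3}6+\frac{\alpha^4-2\rho^2\alpha^2}4+O(\rho^5),$$
$$\frac1r=1+\alpha+\frac{\rho^2+\alpha^2}2+O(\rho^3),\qquad 4\det\langle\Pi_{y_i}/r_i\rangle=\langle1/r_i\rangle^2-|\langle y_i^2/r_i\rangle|^2 .$$
As $\zeta_1=0$, these expansions show that $F_1$ depends only on $\zeta_2,\zeta_3,\zeta_4$ and is real-affine in $\zeta_4$. It is also invariant under the rotations $\zeta_k\mapsto e^{ikt}\zeta_k$. Its second-order Taylor polynomial at 0 is therefore $b_0+b_2|\zeta_2|^2+b_3|\zeta_3|^2$. We find the coefficients by varying one moment at a time.

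First take $\zeta_2=\varepsilon\in\mathbb R$ and $\zeta_3=\zeta_4=0$. Under the Gaussian weight $e^{-n\langle\alpha^2\rangle/2}$, the coordinates of $\mu$ are independent, with variances $2/(n(1\pm\varepsilon))$. Write $\omega=\operatorname{Re}\mu^2$. Up to $O(\varepsilon^3)$,
$$n\,\mathbb E\rho^2=4+4\varepsilon^2,\qquad n\,\mathbb E\omega=-4\varepsilon,\qquad n^2\,\mathbb E\rho^4=32+80\varepsilon^2,\qquad n^2\,\mathbb E\rho^2\omega=-48\varepsilon .$$
The relative second-order correction to the determinant is $\frac32\rho^2+\frac{\varepsilon\omega}{4(1-\varepsilon^2)}$, which contributes $6+5\varepsilon^2$ to $F_1$. The cubic term in the exponent vanishes. The quartic term is $-n\big(\frac5{32}\rho^4+\frac18\varepsilon\rho^2\omega\big)$, which contributes $-5-\frac{13}2\varepsilon^2$. Hence $b_0=1$ and $b_2=-\frac32$.

Next take $\zeta_2=\zeta_4=0$. Now $\mu$ is rotationally symmetric, with $\mathbb E\rho^2=4/n$ and $\mathbb E\rho^6=384/n^3$. The determinant has no linear term, and its relative second-order correction contains $\zeta_3$ only through $-\rho^2|\zeta_3|^2/4$. This contributes $-|\zeta_3|^2$ to $F_1$. The cubic term in the exponent is $\frac n{24}\operatorname{Re}(\bar\mu^3\zeta_3)$, and half its mean square is $|\zeta_3|^2/(6n)$. Hence $b_3=-1+\frac16=-\frac56$.

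On typical polygons each of these $\zeta_k$ is $\tilde O(n^{-1/2})$, so Taylor's theorem gives (11). ∎
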